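\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\curl}{curl}

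\title{\textbf{An elementary proof of the uniform local null controllability of the Leray-$\alpha$ model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Araruna, Fern\'andez-Cara and Souza proved that the Leray-$\alpha$ system with Dirichlet conditions, in a bounded connected $C^2$ domain of $\R^2$ or $\R^3$, can be driven to rest from small $L^2$ data by distributed controls that are bounded independently of $\alpha$. We give a short, self-contained proof under the same hypotheses. It uses no Carleman inequality, no earlier controllability result and no fixed point argument for the control. A weak spectral inequality for the Stokes operator is deduced from Poisson's formula and the maximum principle, and the energy identity does the rest. We also recover the boundary version of the theorem, and we show that subsequences of the controls constructed here converge, as $\alpha\to0^+$, to null controls of the Navier-Stokes equations.
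\end{abstract}

\section{Introduction. The main results}

Throughout, $N\in\{2,3\}$ and $\Om\subset\R^N$ is open, bounded and connected, with a $C^2$ boundary $\Gamma$ and outward unit normal $\bn$. We fix a time $T>0$ and nonempty open sets $\om\subset\Om$ and $\gamma\subset\Gamma$, and we put $Q=\Om\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. Boldface is used for vector fields and their spaces. The scalar product and the norm of $L^2(\Om)$ are written $(\cdot\,,\cdot)$ and $\|\cdot\|$, the norm of $L^2(\om)$ is $\|\cdot\|_\om$, and
\[
\bH=\{\bu\in\bL^2(\Om):\nabla\cdot\bu=0,\ \bu\cdot\bn=0\text{ on }\Gamma\},\qquad
\bV=\{\bu\in\bH^1_0(\Om):\nabla\cdot\bu=0\}.
\]

Leray \cite{Leray} regularized the Navier-Stokes equations by smoothing the velocity that transports the fluid. In the Leray-$\alpha$ model \cite{CHOT}, the smoothing is done by an elliptic equation with a length scale $\alpha>0$. With a force $\bv$ acting in $\om$, the system reads
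\begin{equation}\label{dist}
\left\{\begin{array}{ll}
\by_t-\Delta\by+(\bz\cdot\nabla)\by+\nabla p=\bv1_\om&\text{in }Q,\\
\bz-\alpha^2\Delta\bz+\nabla\pi=\by,\quad\nabla\cdot\by=\nabla\cdot\bz=0&\text{in }Q,\\
\by=\bz=\bo&\text{on }\Sigma,\\
\by(0)=\by_0&\text{in }\Om.
\end{array}\right.
\end{equation}
With a velocity $\bh$ prescribed on $\gamma$, it reads
\begin{equation}\label{bdry}
\left\{\begin{array}{ll}
\by_t-\Delta\by+(\bz\cdot\nabla)\by+\nabla p=\bo&\text{in }Q,\\
\bz-\alpha^2\Delta\bz+\nabla\pi=\by,\quad\nabla\cdot\by=\nabla\cdot\bz=0&\text{in }Q,\\
\by=\bz=\bh1_\gamma&\text{on }\Sigma,\\
\by(0)=\by_0&\text{in }\Om.
\end{array}\right.
\end{equation}
Replacing the equation for $\bz$ by $\bz=\by$ gives the corresponding Navier-Stokes systems. In each case, a \emph{null control} is a control for which
\begin{equation}\label{null}
\by(T)=\bo\quad\text{in }\Om.
\end{equation}

The local controllability of the Navier-Stokes equations was established with global Carleman inequalities, see Imanuvilov \cite{Ima} and Fern\'andez-Cara, Guerrero, Imanuvilov and Puel \cite{FGIP}. Araruna, Fern\'andez-Cara and Souza \cite{AFS} obtained null controls for \eqref{dist} and \eqref{bdry} with bounds independent of $\alpha$. They first regularize the data up to the domain of the Stokes operator. They then apply Schauder's theorem in the domain of a fractional power of that operator, using the Carleman inequality of \cite{FGIP} for the Oseen system.

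A second approach is the frequency method of Lebeau and Robbiano \cite{LR}. For the Stokes operator in a smooth domain, the spectral inequality that it requires was proved by Chaves-Silva and Lebeau \cite{CL}, with the constant $Ce^{C\sqrt\lambda}$. Their proof uses Carleman inequalities and semiclassical analysis at the boundary; see also \cite{CFS}. Xiang \cite{Xiang} deduced from this inequality the local null controllability of the two-dimensional Navier-Stokes equations, by piecewise feedback laws.

Our purpose is to prove the main theorem of \cite{AFS} without any of these results. We state it with a bound that is linear in the data.

\begin{thm}\label{T1}
There is $\epsilon>0$, depending only on $\Om$, $\om$ and $T$, with the following property. For every $\alpha>0$ and every $\by_0\in\bH$ with $\|\by_0\|\le\epsilon$, system \eqref{dist} has a null control $\bv_\alpha$ such that
\[
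\|\bv_\alpha\|_{L^\infty(0,T;\bL^2(\om))}\le\|\by_0\|/\epsilon\le1.
\]
\end{thm}

The same construction gives the boundary theorem of \cite{AFS}, where the bound is stated in the weaker norm of $L^\infty(0,T;\bH^{-1/2}(\gamma))$.

\begin{thm}\label{T2}
There are $\delta,C>0$, depending only on $\Om$, $\gamma$ and $T$, with the following property. For every $\alpha>0$ and every $\by_0\in\bH$ with $\|\by_0\|\le\delta$, there are a control $\bh_\alpha$ and a solution of \eqref{bdry} with $\by_\alpha,\bz_\alpha\in C^0([0,T];\bL^2(\Om))\cap L^2(0,T;\bH^1(\Om))$ such that \eqref{null} holds and
\[
\int_\gamma\bh_\alpha\cdot\bn\,d\Gamma=0,\qquad
\|\bh_\alpha1_\gamma\|_{L^\infty(0,T;\bH^{1/2}(\Gamma))}\le C\|\by_0\|.
\]
\end{thm}

As in \cite{AFS}, the uniform bounds allow a passage to the limit. The limit states below are weak solutions, weakly continuous in time with values in $\bL^2(\Om)$.

\begin{thm}\label{T3}
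Let $\by_0\in\bH$, and let $\bv_\alpha$ be null controls for \eqref{dist} that are bounded in $L^\infty(0,T;\bL^2(\om))$, with states $(\by_\alpha,\bz_\alpha)$. Along a sequence $\alpha\to0^+$, we have $\bv_\alpha\to\bv$ weakly-$*$ in that space and $\by_\alpha,\bz_\alpha\to\by$ in $\bL^2(Q)$. The limit $\by$ solves the Navier-Stokes system with distributed control $\bv$ and initial state $\by_0$, and satisfies \eqref{null}.
\end{thm}

\begin{thm}\label{T4}
Let $\by_0\in\bH$ with $\|\by_0\|\le\delta$, and let $\bh_\alpha$, $\by_\alpha$, $\bz_\alpha$ be those constructed in the proof of Theorem~\ref{T2}. Along a sequence $\alpha\to0^+$, we have $\bh_\alpha1_\gamma\to\bh1_\gamma$ weakly-$*$ in $L^\infty(0,T;\bH^{1/2}(\Gamma))$ and $\by_\alpha,\bz_\alpha\to\by$ in $\bL^2(Q)$. The limit $\by$ solves the Navier-Stokes system with boundary control $\bh$ and initial state $\by_0$, and satisfies \eqref{null}.
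\end{thm}

The counterpart of Theorem~\ref{T4} in \cite{AFS} is worded for any bounded family of boundary null controls. We claim it only for the family that we construct.

The proof of Theorem~\ref{T1} rests on two observations.

\begin{itemize}
\item A spectral inequality with constant $e^{C\lambda^{3/4}}$ is enough, and it can be proved by interior estimates. A sum of Stokes modes with eigenvalues at most $\lambda$ keeps a fixed part of its vorticity at distance at least $c\lambda^{-1/2}$ from the wall. Two applications of a three-ball inequality carry this information to a fixed distance from the wall. Neither the pressure nor the boundary values of the vorticity have to be determined.

\item The control that cancels the low modes of the Stokes system can be inserted directly in \eqref{dist}. The low modes that remain are quadratic in the data. The energy identity, in which the transport term does not appear, then makes the whole state as small as these modes, up to an exponentially small term. Only the energy norm is used, in both dimensions.
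\end{itemize}

Several ingredients are borrowed. The harmonic extension in an extra variable and the alternation of control and free decay come from \cite{LR,JL}, and the use of the vorticity of that extension from \cite{CL}. Propagation of smallness by holomorphic extension along lines is classical, see \cite{Ves,AE}. A boundary layer of frequency-dependent width is also discarded in the preprint \cite{Deg}, which treats scalar degenerate operators by a Carleman inequality. The absorption of quadratic errors in a time iteration appears in \cite{LTT,ACU,Xiang}; see the survey \cite{Mar}. The extension of the domain and of the filter in Section~\ref{S4} follows \cite{AFS}. What we have not found in earlier work is the elementary proof of the Stokes spectral inequality, and the resulting proof of Theorem~\ref{T1}.

Section~\ref{S2} contains standard facts and the spectral inequality. Theorems~\ref{T1} and~\ref{T3} are proved in Section~\ref{S3}, and Theorems~\ref{T2} and~\ref{T4} in Section~\ref{S4}. Section~\ref{S5} closes with some comments.

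\section{Preliminaries}\label{S2}

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $\alpha$, on the frequency $\lambda$ or on the functions being estimated.

\subsection{The Stokes operator}

The following facts can be found in \cite{CF,Temam}. We norm $\bV$ by $\|\nabla\cdot\|$. The Stokes operator $\bA$ has domain $\bV\cap\bH^2(\Om)$, and $\|\bu\|_{\bH^2}\le C\|\bA\bu\|$. There is an orthonormal basis $(\be_j)$ of $\bH$ with
\[
\be_j\in D(\bA),\qquad-\Delta\be_j+\nabla q_j=\lambda_j\be_j,\qquad0<\lambda_1\le\lambda_2\le\dots\to\infty.
\]
Let $\bE_\lambda$ be the span of the $\be_j$ with $\lambda_j\le\lambda$. For $\bff$ in $\bL^2(\Om)$ or in $\bV'$, put $\bP_\lambda\bff=\sum_{\lambda_j\le\lambda}\langle\bff,\be_j\rangle\be_j$. Expansion in the basis gives
\begin{equation}\label{modes}
\|\bP_\lambda\bff\|\le\sqrt\lambda\,\|\bff\|_{\bV'},\qquad
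\|\nabla\bu\|^2\ge\lambda\big(\|\bu\|^2-\|\bP_\lambda\bu\|^2\big)\quad(\bu\in\bV).
\end{equation}
Integration by parts gives $(\curl\bu,\curl\bu')=(\nabla\bu,\nabla\bu')$ on $\bV$, the curl being a scalar when $N=2$. Consequently,
\begin{equation}\label{curl}
-\Delta\curl\be_j=\lambda_j\curl\be_j\ \text{ in }\Om,\qquad(\curl\be_i,\curl\be_j)=\lambda_j\delta_{ij}.
\end{equation}

For $\bz,\by,\bphi\in\bV$, set $\langle\bB(\bz,\by),\bphi\rangle=((\bz\cdot\nabla)\by,\bphi)=-((\bz\cdot\nabla)\bphi,\by)$. Then $\langle\bB(\bz,\by),\by\rangle=0$, and
\begin{equation}\label{B}
\|\bB(\bz,\by)\|_{\bV'}\le\|\bz\|_{\bL^6}\|\by\|_{\bL^3}
\le C\|\nabla\bz\|\,\|\by\|^{1/2}\|\nabla\by\|^{1/2}\le C\|\nabla\bz\|\,\|\nabla\by\|.
\end{equation}

\subsection{Well-posedness and the energy identity}

We call \emph{filter} any linear map $\bJ:\bV\to\bV$ such that $\|\nabla\bJ\by\|\le\|\nabla\by\|$, and we consider the problem
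\begin{equation}\label{abs}
\by_t+\bA\by+\bB(\bJ\by,\by)=\bv1_\om\quad\text{in }\bV',\qquad\by(0)=\by_0.
\end{equation}
A \emph{solution} on $[0,t_1]$ is required to satisfy $\by\in L^2(0,t_1;\bV)$ and $\by_t\in L^2(0,t_1;\bV')$. It is therefore continuous with values in $\bH$, and
\begin{equation}\label{energy}
\frac12\frac d{dt}\|\by\|^2+\|\nabla\by\|^2=(\bv1_\om,\by).
\end{equation}
It follows that
\begin{equation}\label{m}
\sup_{[0,t_1]}\|\by\|\le m,\qquad\int_0^{t_1}\|\nabla\by\|^2\,dt\le m^2,\qquad\text{where }m=\|\by_0\|+\int_0^{t_1}\|\bv\|_\om\,dt.
\end{equation}

System \eqref{dist} is \eqref{abs} with $\bz=\bJ_\alpha\by$ and $\bJ_\alpha=(\mathbf{Id}+\alpha^2\bA)^{-1}$; the pressures are recovered from de Rham's theorem. The operator $\bJ_\alpha$ multiplies $\be_j$ by $(1+\alpha^2\lambda_j)^{-1}$. Hence it is a filter and, since $\bH^2(\Om)\subset\bL^\infty(\Om)$,
\begin{equation}\label{Ja}
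\|\bJ_\alpha\by-\by\|\le\alpha\|\nabla\by\|,\qquad\|\bJ_\alpha\by\|_{\bL^\infty}\le C\alpha^{-2}\|\by\|.
\end{equation}
We recall the classical proof that the state is well defined.

\begin{propo}\label{wp}
Let $\bJ=\bJ_\alpha$, $\by_0\in\bH$, $t_1>0$ and $\bv\in L^2(0,t_1;\bL^2(\om))$. Then \eqref{abs} has a unique solution on $[0,t_1]$.
\end{propo}

\begin{proof}
The Galerkin approximations in $\bE_\lambda$ satisfy \eqref{m}. Since $\|\bB(\bJ_\alpha\by,\by)\|_{\bV'}\le C\alpha^{-2}\|\by\|^2$, their time derivatives are bounded in $L^2(0,t_1;\bV')$. By the Aubin-Lions lemma, a subsequence converges in $L^2(0,t_1;\bH)$, and its limit is a solution. The difference $\bu=\by-\by'$ of two solutions satisfies
\[
\frac12\frac d{dt}\|\bu\|^2\le-\langle\bB(\bJ_\alpha\bu,\by'),\bu\rangle\le C\alpha^{-2}\|\nabla\by'\|\,\|\bu\|^2,
\]
so it vanishes by Gronwall's lemma.
\end{proof}

\subsection{A spectral inequality}

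\begin{propo}\label{spec}
There is $K=K(\Om,\om)>0$ such that
\[
\|\bu\|\le e^{K\lambda^{3/4}}\|\bu\|_\om\qquad\text{for all }\lambda\ge1\text{ and }\bu\in\bE_\lambda.
\]
\end{propo}

Write $d(x)=\operatorname{dist}(x,\Gamma)$, and let $B(a,r)$ denote an open ball of $\R^N$. The proof uses a three-ball inequality in which the middle ball may nearly fill the largest one.

\begin{lemma}\label{three}
Let $\mu\ge1$, let $W$ be harmonic in $\Om\times\R$ with $\|W(\cdot,s)\|\le e^{\mu|s|}$ for all $s$, and put $w=W(\cdot,0)$. If $0<r\le R\le1$ and $B(a,2R)\subset\Om$, then
\[
\max_{\overline B(a,2R-r)}|w|\le Cr^{-6}e^{2\mu R}\Big(\max_{\overline B(a,R)}|w|\Big)^{cr/R},
\]
where $C$ and $c$ are absolute constants.
\end{lemma}

\begin{proof}
The mean value property on a ball of radius $r/2$ in $\R^{N+1}$ and the Cauchy-Schwarz inequality give
\begin{equation}\label{mean}
|W(x,s)|\le Cr^{-2}e^{\mu(|s|+r/2)}\qquad\text{if }x\in\Om,\ d(x)\ge r/2.
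\end{equation}
Thus $|W|\le Cr^{-2}e^{2\mu R}$ on the closed ball of $\R^{N+1}$ with center $(a,0)$ and radius $\ell=2R-r/2$. For a unit vector $\nu\in\R^N$ and $-1<\zeta<1$, Poisson's formula in that ball reads
\[
w(a+\zeta\ell\nu)=\int_{\mathbb S^N}\frac{1-\zeta^2}{\big[(1-\zeta e^{i\theta})(1-\zeta e^{-i\theta})\big]^{(N+1)/2}}\,W\big((a,0)+\ell\xi\big)\,d\sigma(\xi).
\]
Here $\sigma$ is the normalized surface measure and $\theta$ is the angle between $\xi$ and $(\nu,0)$. The kernel is holomorphic in the disc $|\zeta|<1$, with modulus at most $2(1-|\zeta|)^{-4}$.

Let $\ell'=2R-3r/4$, so that $1-\ell'/\ell\ge r/8$. Then $g(\zeta)=w(a+\zeta\ell'\nu)$ extends holomorphically to a neighborhood of the closed unit disc, and on that disc
\[
|g|\le S:=Cr^{-6}e^{2\mu R}.
\]
We may take $C\ge1$, so that $S\ge1$. Let $S_0$ be the maximum of $|w|$ on $\overline B(a,R)$. Since $R\le\ell'\le2R$ and $\nu$ is arbitrary, we have $S_0\le S$, and $|g|\le S_0$ on the segment $I=[-1/2,1/2]$.

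Let $h$ be continuous on the closed unit disc, harmonic inside it off $I$, equal to $1$ on $I$ and equal to $0$ on the circle. It has a positive minimum on $|\zeta|\le1/2$. Comparison with a multiple of $\log(1/|\zeta|)$ on the remaining annulus gives $h(\zeta)\ge c(1-|\zeta|)$ in the whole disc. As $\log|g|$ is subharmonic, the maximum principle yields
\[
|g(\zeta)|\le S\,(S_0/S)^{h(\zeta)}\le S\,(S_0/S)^{c(1-|\zeta|)}.
\]
Every point of $\overline B(a,2R-r)$ has the form $a+\zeta\ell'\nu$ with $1-|\zeta|\ge r/(4\ell')\ge r/(8R)$. Since $S_0\le S$ and $S\ge1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{spec}]
The spaces $\bE_\lambda$ increase with $\lambda$, so we may assume that $\mu=\sqrt\lambda$ is large. Let $\bu=\sum_{\lambda_j\le\lambda}a_j\be_j$ satisfy $\|\nabla\bu\|=1$. Choose a component $w$ of $\curl\bu$ with $\|w\|^2\ge1/3$, and let $W(x,s)$ be the same component of
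\[
\sum_{\lambda_j\le\lambda}a_j\cosh\big(\sqrt{\lambda_j}\,s\big)\curl\be_j(x).
\]
By \eqref{curl}, $W$ satisfies the hypotheses of Lemma~\ref{three}. Moreover, $\|w\|\le1$ and $\|w\|_{H^1}\le C\|\bA\bu\|\le C\mu$. Put
\[
M(r)=\max\{|w(x)|:x\in\Om,\ d(x)\ge r\}.
\]

\emph{Step 1: $w$ does not concentrate at the wall.}
For small $r$ and $f\in W^{1,1}(\Om)$, one has
\[
\int_{\{d<r\}}|f|\,dx\le Cr\|f\|_{W^{1,1}(\Om)}.
\]
Indeed, write $\Gamma$ locally as a graph. Each vertical segment meets the layer $\{d<r\}$ in a set of length at most $Cr$, and on the segment $\sup|f|\le C\int(|f|+|f'|)$. Taking $f=w^2$, we get $\int_{\{d<r\}}w^2\,dx\le Cr\mu$. This is at most $1/6$ for $r=c_0/\mu$, with $c_0>0$ small and fixed. Hence
\[
M(c_0/\mu)\ge(6|\Om|)^{-1/2}.
\]

\emph{Step 2: reaching a fixed distance from the wall.}
Since $\Gamma$ is $C^2$, there is $\rho\in(0,1]$ such that $B(b-2R\bn(b),2R)\subset\Om$ for all $b\in\Gamma$ and $R\le\rho$. Let $0<r\le R\le\rho$. Every $x\in\Om$ with $d(x)\ge r$ lies in a ball $\overline B(a,2R-r)$ with $B(a,2R)\subset\Om$. To see this, take $a=x$ if $d(x)\ge2R$, and otherwise take $a=b-2R\bn(b)$ with $b\in\Gamma$ nearest to $x$. As $d\ge R$ on $\overline B(a,R)$, Lemma~\ref{three} gives
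\[
M(r)\le Cr^{-6}e^{2\mu R}M(R)^{cr/R}.
\]
We use this twice, and both times $r/R\ge c\mu^{-1/2}$. With $(r,R)=(c_0/\mu,\mu^{-1/2})$, the prefactor is at most $e^{C\sqrt\mu}$, so Step 1 gives $M(\mu^{-1/2})\ge e^{-C\mu}$. With $(r,R)=(\mu^{-1/2},\rho)$, the prefactor is at most $e^{C\mu}$, and we obtain
\[
M(\rho)\ge e^{-C\mu^{3/2}}.
\]

\emph{Step 3: reaching $\om$.}
Fix $x_0\in\om$. Since $\Om$ is connected, $x_0$ and the compact set $\{x\in\Om:d(x)\ge\rho\}$ lie in a compact connected subset of $\Om$. Hence there are $R\in(0,1]$ and $n\in\mathbb N$, depending only on $\Om$ and $\om$, with two properties. First, $B(x_0,3R)\subset\om$. Second, every point of $\Om$ where $d\ge\rho$ is the end of a chain $x_0,\dots,x_n$ with $|x_{i+1}-x_i|\le R/2$ and $B(x_i,2R)\subset\Om$. Lemma~\ref{three} with $r=R/2$ gives
\[
\max_{\overline B(x_{i+1},R)}|w|\le e^{C\mu}\Big(\max_{\overline B(x_i,R)}|w|\Big)^{c}.
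\]
By Step 2, there is therefore $x_*\in\overline B(x_0,R)$ with $|w(x_*)|\ge e^{-C_1\mu^{3/2}}$, where $C_1$ depends only on $\Om$ and $\om$.

\emph{Step 4: from the vorticity to the velocity.}
By \eqref{mean} and the interior gradient estimate for harmonic functions, $|\nabla w|\le e^{C\mu}$ in $B(x_0,2R)$. Let $\chi_\varepsilon$ be a standard mollifier of radius $\varepsilon\le R$. Moving the curl onto $\chi_\varepsilon$ and using $\|\nabla\chi_\varepsilon\|_{L^2}\le C\varepsilon^{-3}$, we get
\[
e^{-C_1\mu^{3/2}}\le|w(x_*)|\le|(\chi_\varepsilon*w)(x_*)|+\varepsilon e^{C\mu}\le C\varepsilon^{-3}\|\bu\|_\om+\varepsilon e^{C\mu}.
\]
Take $\varepsilon=e^{-(C_1+1)\mu^{3/2}}$. For large $\mu$, the last term is at most half of the left-hand side. Thus $\|\bu\|_\om\ge e^{-C\mu^{3/2}}$, while $\|\bu\|\le\lambda_1^{-1/2}$. Since $\mu^{3/2}=\lambda^{3/4}$, the proof is complete.
\end{proof}

\section{The distributed case: Theorems \ref{T1} and \ref{T3}}\label{S3}

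The control is built in stages, each of which doubles the frequency. The next lemma describes one stage.

\begin{lemma}\label{stage}
There is $\Lambda_*=\Lambda_*(\Om,\om)\ge1$ with the following property. Let $\lambda\ge\Lambda_*$, $\tau=\lambda^{-1/8}$ and $0\le\kappa\le1$, and let $\by_0\in\bH$ satisfy $\|\by_0\|\le\kappa e^{-\lambda^{7/8}}$. Then there is a control with $\|\bv\|_{L^\infty(0,2\tau;\bL^2(\om))}\le\kappa$ such that, for every filter, every solution of \eqref{abs} on $[0,2\tau]$ satisfies
\[
\|\by(2\tau)\|\le\kappa e^{-(2\lambda)^{7/8}}.
\]
\end{lemma}

\begin{proof}
Define $\bG:\bE_\lambda\to\bE_\lambda$ by $\bG\bu=\bP_\lambda(\bu1_\om)$. Since $(\bG\bu,\bu)=\|\bu\|_\om^2$, Proposition~\ref{spec} shows that $\bG$ is invertible and that $\|\bG^{-1}\|\le e^{2K\lambda^{3/4}}$. We take
\[
\bv(t)=-\tau^{-1}\bG^{-1}e^{-t\bA}\bP_\lambda\by_0\quad\text{for }0<t<\tau,\qquad\bv(t)=\bo\quad\text{for }\tau<t<2\tau.
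\]
For large $\lambda$, this control and the number $m$ in \eqref{m} satisfy
\[
\|\bv(t)\|_\om\le\kappa\lambda^{1/8}e^{2K\lambda^{3/4}-\lambda^{7/8}}\le\kappa,\qquad
m\le2\kappa e^{2K\lambda^{3/4}-\lambda^{7/8}}.
\]

Let $t\in[\tau,2\tau]$. In Duhamel's formula for $\bP_\lambda\by(t)$, the control contributes $-e^{-t\bA}\bP_\lambda\by_0$, which cancels the contribution of the initial state. What remains is
\[
\bP_\lambda\by(t)=-\int_0^te^{-(t-s)\bA}\bP_\lambda\bB(\bJ\by,\by)(s)\,ds.
\]
By \eqref{modes}, \eqref{B} and \eqref{m},
\[
\|\bP_\lambda\by(t)\|\le C\sqrt\lambda\int_0^t\|\nabla\by\|^2\,ds\le C\sqrt\lambda\,m^2.
\]
On $(\tau,2\tau)$ the control is zero, so \eqref{energy} and \eqref{modes} give
\[
\frac d{dt}\|\by\|^2+2\lambda\|\by\|^2\le2\lambda\|\bP_\lambda\by\|^2\le2\lambda\big(C\sqrt\lambda\,m^2\big)^2.
\]
We integrate this inequality and use $\lambda\tau=\lambda^{7/8}$ and $\kappa^2\le\kappa$:
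\[
\|\by(2\tau)\|\le e^{-\lambda\tau}m+C\sqrt\lambda\,m^2\le C\kappa\sqrt\lambda\,e^{4K\lambda^{3/4}-2\lambda^{7/8}}.
\]
Because $2>2^{7/8}$ and $7/8>3/4$, the right-hand side is at most $\kappa e^{-(2\lambda)^{7/8}}$ for large $\lambda$.
\end{proof}

We state the iteration for a general filter, since it is used again in Section~\ref{S4}. Put
\begin{equation}\label{eps}
\Lambda=\max\{\Lambda_*,(25/T)^8\},\qquad\epsilon=e^{-\Lambda^{7/8}}.
\end{equation}

\begin{propo}\label{iter}
Let $\bJ$ be a filter, and let $\by_0\in\bH$ satisfy $\kappa:=\|\by_0\|/\epsilon\le1$. Suppose that each $\bv$ with $\|\bv\|_{L^\infty(0,T;\bL^2(\om))}\le\kappa$ is assigned a solution $\by^\bv$ of \eqref{abs} on $[0,T]$, and that, for each $t$, the restriction of $\by^\bv$ to $[0,t]$ depends only on the restriction of $\bv$ to $(0,t)$. Then $\by^\bv(T)=\bo$ for one of these controls.
\end{propo}

\begin{proof}
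Let $\Lambda_n=2^n\Lambda$, $t_0=0$ and $t_{n+1}=t_n+2\Lambda_n^{-1/8}$. Then $t_n$ increases to
\[
t_\infty=\frac{2\Lambda^{-1/8}}{1-2^{-1/8}}\le25\Lambda^{-1/8}\le T.
\]
Suppose that $\bv$ has been defined on $(0,t_n)$, with norm at most $\kappa$, and that
\[
\|\by^\bv(t_n)\|\le\kappa e^{-\Lambda_n^{7/8}}.
\]
This holds for $n=0$. Lemma~\ref{stage}, applied from time $t_n$ with $\lambda=\Lambda_n$, extends $\bv$ to $(0,t_{n+1})$ and gives the same properties for $n+1$. Finally, set $\bv=\bo$ on $(t_\infty,T)$. By continuity, $\by^\bv(t_\infty)=\bo$, and \eqref{energy} gives $\by^\bv(T)=\bo$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Take $\epsilon$ from \eqref{eps} and $\bJ=\bJ_\alpha$. By Proposition~\ref{wp}, solutions exist on $[0,T]$ and are unique on every $[0,t]$. Hence Proposition~\ref{iter} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
By \eqref{m}, $\by_\alpha$ is bounded in $L^\infty(0,T;\bH)\cap L^2(0,T;\bV)$. By \eqref{B}, $(\by_\alpha)_t$ is bounded in $L^{4/3}(0,T;\bV')$. The Aubin-Lions-Simon lemma \cite[Corollary~4]{Simon} gives a sequence along which $\by_\alpha\to\by$ strongly in $\bL^2(Q)$ and in $C^0([0,T];\bV')$, and weakly in $L^2(0,T;\bV)$. We may also assume that $\bv_\alpha\to\bv$ weakly-$*$. By \eqref{Ja}, $\bz_\alpha\to\by$ in $\bL^2(Q)$, so $\bz_\alpha\otimes\by_\alpha\to\by\otimes\by$ in $L^1(Q)$. We can therefore pass to the limit in the weak formulation and in the conditions at $t=0$ and $t=T$.
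\end{proof}

\section{The boundary case: Theorems \ref{T2} and \ref{T4}}\label{S4}

Near a point of $\gamma$, write $\Gamma$ as a graph and push it outward by a small smooth bump supported in $\gamma$. This produces a bounded connected $C^2$ domain $\widetilde\Om\supset\Om$, with $\Gamma\setminus\gamma\subset\partial\widetilde\Om$, that contains a ball $\widetilde\om$ disjoint from $\overline\Om$. A tilde marks the objects attached to $\widetilde\Om$, and the norms of fields defined on $\widetilde\Om$ are taken over $\widetilde\Om$. Extension by zero identifies $\bV$ with a closed subspace of $\widetilde\bV$.

For $\by\in\widetilde\bV$, the Lax-Milgram lemma gives a unique $\bw\in\bV$ such that
\begin{equation}\label{extfilter}
(\bw,\bphi)+\alpha^2(\nabla(\by+\bw),\nabla\bphi)=0\qquad\forall\bphi\in\bV.
\end{equation}
Put $\bz=\widetilde\bJ_\alpha\by:=\by+\bw$. Then $\bz-\alpha^2\Delta\bz+\nabla\pi=\by$ in $\Om$ for some $\pi$, and $\bz=\by$ on $\Gamma$. In particular, $\widetilde\bJ_\alpha=\bJ_\alpha$ on $\bV$. The choice $\bphi=\bw$ gives
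\begin{equation}\label{extbound}
2\|\bz-\by\|^2+\alpha^2\|\nabla\bz\|^2+\alpha^2\|\nabla\bw\|^2=\alpha^2\|\nabla\by\|^2.
\end{equation}
Thus $\widetilde\bJ_\alpha$ is a filter on $\widetilde\Om$. To obtain states that are continuous in time, we work with small strong solutions, in the space
\[
\bX=L^2(0,T/2;D(\widetilde\bA))\cap H^1(0,T/2;\widetilde\bH)\subset C^0([0,T/2];\widetilde\bV).
\]

\begin{lemma}\label{strong}
There are $\eta,C>0$, depending only on $\widetilde\Om$ and $T$, with the following property. Let $\bJ$ be a filter on $\widetilde\Om$, let $\by_1\in\widetilde\bV$, and assume that
\[
D:=\|\nabla\by_1\|+\|\bv\|_{L^\infty(0,T/2;\bL^2(\widetilde\om))}\le\eta.
\]
Then \eqref{abs}, posed in $\widetilde\Om$ with control set $\widetilde\om$ and initial state $\by_1$, has a solution with $\|\by\|_\bX\le CD$. This solution can be chosen so that its restriction to $[0,t]$ depends on $\bv$ only through its restriction to $(0,t)$.
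\end{lemma}

\begin{proof}
The solution of the Stokes system with initial state $\by_1$ and force $\bff$ has $\bX$-norm at most $C(\|\nabla\by_1\|+\|\bff\|_{L^2(\bL^2)})$. Moreover,
\[
\|(\bJ\by\cdot\nabla)\by'\|_{L^2(\bL^2)}\le\|\bJ\by\|_{L^\infty(\bL^4)}\|\nabla\by'\|_{L^2(\bL^4)}\le C\|\by\|_\bX\|\by'\|_\bX.
\]
Consider the map that sends $\by$ to the Stokes solution with force $\bv1_{\widetilde\om}-(\bJ\by\cdot\nabla)\by$. For small $\eta$, it is a contraction of a ball of radius $CD$ in $\bX$. Its iterates starting from $\bo$ have the stated dependence on $\bv$, and so does their limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $\widetilde\epsilon$ be given by \eqref{eps} for $(\widetilde\Om,\widetilde\om,T/2)$. Choose $\delta\in(0,\widetilde\epsilon]$ such that $\delta(T^{-1/2}+\widetilde\epsilon^{\,-1})\le\eta$.

We first let $\by_\alpha$ solve \eqref{dist} with $\bv=\bo$, which is \eqref{bdry} with $\bh=\bo$. By \eqref{energy}, $\int_0^{T/2}\|\nabla\by_\alpha\|^2\,dt\le\frac12\|\by_0\|^2$. Hence there is $t_\alpha\in(0,T/2)$ such that $\by_1:=\by_\alpha(t_\alpha)$ belongs to $\bV\subset\widetilde\bV$ and
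\begin{equation}\label{y1}
\|\by_1\|\le\|\by_0\|,\qquad\|\nabla\by_1\|\le T^{-1/2}\|\by_0\|.
\end{equation}
By the choice of $\delta$, Lemma~\ref{strong} provides the solutions required in Proposition~\ref{iter} for the domain $\widetilde\Om$, the control set $\widetilde\om$, the time $T/2$, the filter $\widetilde\bJ_\alpha$ and the initial state $\by_1$. We obtain a controlled solution $\widetilde\by$ with
\[
\widetilde\by(T/2)=\bo,\qquad\|\widetilde\by\|_\bX\le C\|\by_0\|.
\]
Extend it by zero to later times. For $t_\alpha\le t\le T$, redefine
\[
\by_\alpha(t)=\widetilde\by(t-t_\alpha)|_\Om,\qquad\bz_\alpha(t)=\big(\widetilde\bJ_\alpha\widetilde\by(t-t_\alpha)\big)|_\Om.
\]
Both fields are continuous in $\bH^1(\Om)$ on $[t_\alpha,T]$. They match the free solution at $t_\alpha$, because $\widetilde\bJ_\alpha\by_1=\bJ_\alpha\by_1$. Since $\widetilde\om$ does not meet $\Om$, they satisfy the equations in \eqref{bdry}, and \eqref{null} holds.

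Their common trace on $\Gamma$ vanishes outside $\gamma$, and we call it $\bh_\alpha1_\gamma$. It has zero flux by the divergence theorem. It is zero before $t_\alpha$, and afterwards its $\bH^{1/2}(\Gamma)$-norm is at most $C\|\widetilde\by\|_\bX\le C\|\by_0\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
Write $\by_\alpha=\by_\alpha^1+\by_\alpha^2$, where $\by_\alpha^1(t)=\by_\alpha(\min\{t,t_\alpha\})$. In view of \eqref{y1}, $\by_\alpha^1$ satisfies the bounds used in the proof of Theorem~\ref{T3}. The fields $\by_\alpha^2$ are bounded in $L^\infty(0,T;\bH^1(\Om))\cap H^1(0,T;\bL^2(\Om))$, hence relatively compact in $C^0([0,T];\bL^2(\Om))$. Thus, along a sequence, $\by_\alpha\to\by$ strongly in $\bL^2(Q)$ and weakly in $L^2(0,T;\bH^1(\Om))$, and $\by_\alpha(t)\to\by(t)$ weakly in $\bL^2(\Om)$ for every $t$.

By \eqref{Ja} and \eqref{extbound}, $\|\bz_\alpha-\by_\alpha\|_{\bL^2(Q)}\le C\alpha$. The equation and the conditions at $t=0$ and $t=T$ pass to the limit as before. The traces converge weakly in $L^2(0,T;\bH^{1/2}(\Gamma))$ to the trace of $\by$. Being bounded in $L^\infty(0,T;\bH^{1/2}(\Gamma))$, they also converge weakly-$*$ in that space.
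\end{proof}

\section{Additional comments and questions}\label{S5}

\subsection{The exponent in the spectral inequality}

For smooth domains, Proposition~\ref{spec} is weaker than the inequality of \cite{CL}, whose exponent is $1/2$. This loss affects how $\epsilon$ depends on $T$, which is not part of Theorem~\ref{T1}. What the iteration needs is an exponent smaller than $1$, and this is why Step 2 passes through the intermediate distance $\mu^{-1/2}$. A single application of Lemma~\ref{three}, from $c_0/\mu$ to $\rho$, would only give the constant $e^{C\lambda}$.

\subsection{Other regularizations}

The constant $\epsilon$ in Proposition~\ref{iter} is the same for all filters. Theorem~\ref{T1} therefore holds, with the same $\epsilon$, when $\bJ_\alpha$ is replaced by any filter that is bounded from $\bH$ to $\bL^\infty(\Om)$ and from $\bH$ to $\bV$, since the proof of Proposition~\ref{wp} then applies. Examples are the projections $\bP_\lambda$ and the operators $e^{-\alpha^2\bA}$.

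\subsection{Trajectories and large data}

The argument uses the Stokes modes and the smallness of the quadratic term, so it is tied to a neighborhood of the rest state. It does not address the questions of controllability to nonzero trajectories and of global null controllability raised in \cite{AFS}. Global results for the Navier-Stokes equations in smooth domains appear in the recent preprint \cite{HLZ}. It would be interesting to know whether they extend to \eqref{dist} with bounds independent of $\alpha$.

\begin{thebibliography}{99}

\bibitem{ACU} F.~Alabau-Boussouira, P.~Cannarsa and C.~Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control, \emph{NoDEA Nonlinear Differential Equations Appl.} 29 (2022).

\bibitem{AE} J.~Apraiz and L.~Escauriaza, Null-control and measurable sets, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 239--254.

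\bibitem{AFS} F.~D.~Araruna, E.~Fern\'andez-Cara and D.~A.~Souza, Uniform local null control of the Leray-$\alpha$ model, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 1181--1202; arXiv:2402.06307.

\bibitem{CFS} F.~W.~Chaves-Silva, M.~G.~Ferreira-Silva and D.~A.~Souza, Optimal cost for the null controllability of the Stokes system with controls having $n-1$ components and applications, arXiv:2512.04721.

\bibitem{CL} F.~W.~Chaves-Silva and G.~Lebeau, Spectral inequality and optimal cost of controllability for the Stokes system, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 1137--1162.

\bibitem{CHOT} A.~Cheskidov, D.~D.~Holm, E.~Olson and E.~S.~Titi, On a Leray-$\alpha$ model of turbulence, \emph{Proc. R. Soc. A} 461 (2005), 629--649.

\bibitem{CF} P.~Constantin and C.~Foias, \emph{Navier-Stokes Equations}, University of Chicago Press, 1988.

\bibitem{FGIP} E.~Fern\'andez-Cara, S.~Guerrero, O.~Yu.~Imanuvilov and J.-P.~Puel, Local exact controllability of the Navier-Stokes system, \emph{J. Math. Pures Appl.} 83 (2004), 1501--1542.

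\bibitem{HLZ} F.~Huang, Z.~Liu and Y.~Zhuo, Global controllability of the Navier-Stokes equations with no-slip walls, arXiv:2612.21185.

\bibitem{Ima} O.~Yu.~Imanuvilov, Remarks on exact controllability for the Navier-Stokes equations, \emph{ESAIM Control Optim. Calc. Var.} 6 (2001), 39--72.

\bibitem{JL} D.~Jerison and G.~Lebeau, Nodal sets of sums of eigenfunctions, in \emph{Harmonic Analysis and Partial Differential Equations}, University of Chicago Press, 1999, 223--239.

\bibitem{LR} G.~Lebeau and L.~Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{Leray} J.~Leray, Sur le mouvement d'un liquide visqueux emplissant l'espace, \emph{Acta Math.} 63 (1934), 193--248.

\bibitem{LTT} Y.~Liu, T.~Takahashi and M.~Tucsnak, Single input controllability of a simplified fluid-structure interaction model, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 20--42.

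\bibitem{Mar} F.~Marbach, Time-iteration methods for controllability, arXiv:2602.19272.

\bibitem{Deg} \emph{Sharp spectral inequalities on measurable sets for boundary-degenerate elliptic operators and their applications}, preprint, arXiv:2612.46579.

\bibitem{Simon} J.~Simon, Compact sets in the space $L^p(0,T;B)$, \emph{Ann. Mat. Pura Appl.} 146 (1987), 65--96.

\bibitem{Temam} R.~Temam, \emph{Navier-Stokes Equations: Theory and Numerical Analysis}, North-Holland, 1977.

\bibitem{Ves} S.~Vessella, A continuous dependence result in the analytic continuation problem, \emph{Forum Math.} 11 (1999), 695--703.

\bibitem{Xiang} S.~Xiang, Small-time local stabilization of the two dimensional incompressible Navier-Stokes equations, arXiv:2010.13696.

\end{thebibliography}

\end{document}
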